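\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\title{Which curves are thresholds\\ for random cones?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}\,}
\newcommand{\cA}{{\mathcal A}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
Consider the positive hull of $N$ independent, identically distributed vectors in general position in $\R^d$, and let $N$ and $k$ grow proportionally to $d$. The expected proportion of $k$-subsets that span faces has a threshold curve, which is the same for all even distributions. We determine all threshold curves that occur if the distribution, which may depend on $d$, is only required to be within total variation distance $\eta$ of its reflection. For Donoho--Tanner cones, these are exactly the continuous nondecreasing functions of $d/N$ between two explicit curves. The case $\eta=1$ also gives all such thresholds for random polytopes. For Cover--Efron cones the bounds are the same, but monotonicity is necessary only where $N\le 2d$. In particular, the monotonicity theorem of Hug and Schneider does not extend to any $\eta>0$.
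\end{abstract}

\section{Introduction}\label{sec1}

In high dimensions, the face numbers of a random cone change abruptly along a curve in the plane of parameters, and for symmetric distributions this curve is always the same. We determine how much of this rigidity remains when the symmetry is relaxed.

We call a probability measure $\phi$ on $\R^d$ {\em admissible} if every linear hyperplane has measure zero. Let $X_1,\dots,X_N$ be independent with distribution $\phi$. We write $D_N={\rm pos}\{X_1,\dots,X_N\}$ for the Donoho--Tanner cone, and $C_N$ for the Cover--Efron cone \cite{CE67}, which is $D_N$ conditioned on $D_N\ne\R^d$. The number of $k$-dimensional faces is denoted by $f_k$. Both $\phi=\phi_d$ and the integers $N,k$ depend on $d$, and
\begin{equation}\label{1.1}
\frac dN\to\delta\in(0,1),\qquad \frac kd\to\rho\in(0,1)\qquad\mbox{as }d\to\infty.
\end{equation}
A function $r:(0,1)\to[0,1]$ is called the {\em Donoho--Tanner threshold} of the sequence $(\phi_d)$ if, whenever (\ref{1.1}) holds,
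\begin{equation}\label{1.2}
\lim_{d\to\infty}\frac{\bE f_k(D_N)}{\binom Nk}=\begin{cases}1&\mbox{if }\rho<r(\delta),\\ 0&\mbox{if }\rho>r(\delta).\end{cases}
\end{equation}
The {\em Cover--Efron threshold} is defined in the same way, with $C_N$ in place of $D_N$.

If the measures $\phi_d$ are admissible and even, then both thresholds exist and are equal to
$$\rho_W(\delta):=\max\{0,2-1/\delta\}.$$
This is due to Donoho and Tanner \cite{DT10} for $D_N$ and to Hug and Schneider \cite{HS20} for $C_N$. The behavior on the curve itself was studied in \cite{GKT20} and \cite{HS21}. The latter paper rests on a monotonicity theorem \cite[Theorem 1]{HS21}: for even $\phi$ and $N>d>k\ge1$, the quotient $\bE f_k(C_N)/\binom Nk$ decreases in $N$.

Without evenness, the threshold depends on the distribution. A measure concentrated on an affine hyperplane gives a cone over a random polytope. Gaussian polytopes have the larger threshold found by Vershik and Sporyshev \cite{VS92}; see also \cite{DT05,DT10}. Leroux \cite{Ler23} deduced from an inequality of Wagner and Welzl \cite{WW01} that $\rho_W$ is a lower bound for all random polytopes with independent, identically distributed points in general position, and he showed that this bound is attained. As far as we know, the set of all thresholds has not been described, either for cones or for polytopes.

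We describe this set for each prescribed amount of asymmetry. Let $0\le\eta\le1$. We say that $\phi$ has {\em asymmetry at most $\eta$} if
\begin{equation}\label{1.3}
\phi=(1-\eta)\phi'+\eta\phi''
\end{equation}
with probability measures $\phi',\phi''$, of which $\phi'$ is even. Equivalently, $|\phi(B)-\phi(-B)|\le\eta$ for all Borel sets $B$. Thus $\eta=0$ means that $\phi$ is even, and $\eta=1$ is no restriction. We interpolate between the arithmetic and the harmonic mean by
$$M_\eta(x,y):=(1-\eta)\,\frac{x+y}{2}+\eta\,\frac{2xy}{x+y},$$
and we define
$$\rho_\eta(\delta):=\min\{y\ge0: M_\eta(1/\delta,y)\ge1\}.$$
Then $\rho_0=\rho_W$ and $\rho_1(\delta)=1/(2-\delta)$, and $\rho_\eta(\delta)$ is positive if and only if $\delta>(1-\eta)/2$.

Our main results are Theorems \ref{T3} and \ref{T4} in Section \ref{sec6}. They state that the Donoho--Tanner thresholds of sequences of admissible measures with asymmetry at most $\eta$ are {\em exactly} the continuous nondecreasing functions $r$ with
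\begin{equation}\label{1.4}
\rho_W\le r\le\rho_\eta,
\end{equation}
and that the Cover--Efron thresholds are {\em exactly} the continuous functions with (\ref{1.4}) that are nondecreasing on $[1/2,1)$.

So the location of the threshold is stable under small asymmetry. This holds even for $C_N$, where the conditioning event can be exponentially unlikely. The monotonicity theorem is not stable: for every $\eta>0$, the quotient $\bE f_k(C_N)/\binom Nk$ can rise from nearly $0$ to nearly $1$ as $N$ increases, and it can do so any prescribed number of times.

The bounds (\ref{1.4}) are proved in Section \ref{sec3}. In Section \ref{sec4} we construct measures consisting of two parts. A very small part encodes an arbitrary monotone property of a finite random set as a system of linear inequalities. The remaining part transfers the outcome to all $d$ coordinates. This also yields all limit functions between the two curves, including those without a threshold (Theorem \ref{T2}). We treat only quotients, and make no statement about the finer critical windows or the differences $\binom Nk-\bE f_k$ considered in \cite{HS21}.

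\section{Preliminaries}\label{sec2}

We use the parameters $x=1/\delta$ and $y=\rho$, and write $\check\phi(B):=\phi(-B)$. All halfspaces have the origin $o$ in their boundary. Vectors in $\R^d$ are in general position if any $d$ or fewer of them are linearly independent. Independent vectors with admissible distributions have this property almost surely.

For admissible $\phi$ and $0\le k<N$, let $Q_\phi(N,k)$ be the probability that there is a $w\in\R^d$ with
$$\langle w,X_i\rangle=0\quad\mbox{for }i\le k,\qquad \langle w,X_i\rangle>0\quad\mbox{for }k<i\le N.$$
For $1\le k<d<N$ we have
\begin{equation}\label{2.1}
\frac{\bE f_k(D_N)}{\binom Nk}=Q_\phi(N,k),\qquad \frac{\bE f_k(C_N)}{\binom Nk}=\frac{Q_\phi(N,k)}{Q_\phi(N,0)}.
\end{equation}
Clearly $Q_\phi$ is nonincreasing in $N$. It is also nonincreasing in $k$. In fact, if the system is solvable, then $k<d$ and the equations are linearly independent, so a small change of $w$ turns any one of them into a strict inequality.

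We use two known results. The first is the inequality
\begin{equation}\label{2.2}
Q_\phi(N,0)\ge P_{d,N}:=2^{1-N}\sum_{i=0}^{d-1}\binom{N-1}{i},
\end{equation}
with equality for even $\phi$. The equality is Wendel's theorem \cite{Wen62}. The inequality is proved in \cite{WW01} for absolutely continuous measures, and \cite[Theorem 8]{HLO23} covers all admissible ones.

For the second result, let $\mu_m$ be the distribution of $(1,T,\dots,T^{m-1})$, where $T$ is uniform on $[0,1]$. McMullen's upper bound theorem \cite{McM70} says that cyclic polytopes maximize all face numbers, for given dimension and a given bound on the number of vertices. Passing to cones, we get:
\begin{quote}
(U) Given $n$ vectors in general position in $\R^m$ and $0\le l<n$, the proportion of $l$-subsets for which some linear form vanishes on the subset and is positive on the other vectors is at most $Q_{\mu_m}(n,l)$.
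\end{quote}

The next lemma is a form of the classical recursion behind Wendel's formula.

\begin{lemma}\label{L1}
Let finitely many vectors $X$ in general position be given, each with a condition $\langle w,X\rangle=0$ or $\langle w,X\rangle>0$. Select some, but not all, of the inequalities. The following two random modifications give the same probability of solvability:

{\rm (a)} each selected inequality is independently kept or reversed, with probability $1/2$ each;

{\rm (b)} each selected inequality is independently dropped or replaced by an equation, with probability $1/2$ each.
\end{lemma}

\begin{proof}
We can treat the selected vectors one at a time. Let $X$ be one of them, and let $K$ be the solution set of all other conditions. If $K=\emptyset$, both probabilities are $0$. Otherwise, since a strict inequality remains, $K$ is a relatively open convex cone in a nonzero subspace. By general position, $X$ is not orthogonal to this subspace. The image of $K$ under $\langle\cdot,X\rangle$ is therefore an open halfline or $\R$. Both probabilities are $1/2$ in the first case and $1$ in the second.
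\end{proof}

This allows us to remove the equations altogether. For $0\le y<x$, let $S_\phi(x,y)$ be the probability that a Poisson process with intensity measure $d(x\phi+y\check\phi)$ is contained in an open halfspace. Such a process is the union of a process with intensity $(x-y)d\phi$ and an independent process with intensity $2yd\phi$ whose points get random signs. We apply Lemma \ref{L1} to the second process, which is possible unless the first is empty. This gives
\begin{equation}\label{2.3}
\left|S_\phi(x,y)-\bE Q_\phi(\xi+\xi',\xi)\right|\le e^{-(x-y)d},
\end{equation}
where $\xi,\xi'$ are independent Poisson variables with means $yd$ and $(x-y)d$, and $Q_\phi(k,k):=0$.

Suppose that $(N/d,k/d)\to(x,y)$ with $0\le y<x$. From (\ref{2.3}), the monotonicity of $Q_\phi$ and the law of large numbers we obtain, uniformly in $\phi$,
\begin{equation}\label{2.4}
S_\phi(x',y')-o(1)\le Q_\phi(N,k)\le S_\phi(x'',y'')+o(1).
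\end{equation}
Here $(x',y')$ and $(x'',y'')$ are any fixed arguments of $S_\phi$ such that $x''<x<x'$, $y<y'$, and either $y''<y$ or $y''=0$.

Finally, we consider the moment curve. For $t_1<\dots<t_n$, a polynomial of degree less than $m$ with prescribed nonzero signs at these points exists if and only if the sequence of signs has fewer than $m$ changes. Let signs $+$ and $-$ be placed on an interval of length $b$ by independent Poisson processes with rates $x>0$ and $y\ge0$. Given their number, the signs are independent, and two neighbors differ with probability $2xy/(x+y)^2$. By the Chernoff bound and the bounded differences inequality, the number $V$ of sign changes satisfies
\begin{equation}\label{2.5}
\bP\left(\left|\frac Vb-\frac{2xy}{x+y}\right|>\varepsilon\right)\le Ce^{-cb},
\end{equation}
where $C,c>0$ depend only on $x,y,\varepsilon$. Together with (\ref{2.4}), this shows that, as $m\to\infty$,
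\begin{equation}\label{2.6}
Q_{\mu_m}(n,l)\to0\quad\mbox{if }\ \frac nm\to x,\quad \frac lm\to y<x\ \mbox{ and }\ \frac{2xy}{x+y}>1.
\end{equation}

\section{Bounds for the quotients}\label{sec3}

Part (a) of the following theorem is the conic version of Leroux's bound and is included for completeness. In part (b), the denominator $Q_\phi(N,0)$ may be exponentially small, so all errors have to be estimated relative to it.

\begin{theorem}\label{T1}
Let the measures $\phi_d$ be admissible with asymmetry at most $\eta$, and suppose that $(\ref{1.1})$ holds.

\noindent{\rm (a)} If $\rho<\rho_W(\delta)$, then both quotients in $(\ref{2.1})$ tend to $1$.

\noindent{\rm (b)} If $\rho>\rho_\eta(\delta)$, then both quotients in $(\ref{2.1})$ tend to $0$.
\end{theorem}

\begin{proof}
(a) Choose $x'>x$ and $y'>y$ with $x'+y'<2$. Applying (\ref{2.2}) to the measure $(x'\phi+y'\check\phi)/(x'+y')$, we get $S_\phi(x',y')\to1$. Now (\ref{2.4}) gives $Q_\phi(N,k)\to1$.

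(b) It suffices to show that $Q_\phi(N,k)=o(Q_\phi(N,0))$. We have $M_\eta(x,y)>1$, and we put
$$\tau:=\frac yx,\qquad \alpha:=\frac{1+\tau}2,\qquad \beta:=\frac{2\tau}{1+\tau},\qquad \varepsilon:=\frac{M_\eta(x,y)-1}{4x}.$$
Then $\beta\le\alpha\le1$ and $(1-\eta)\alpha+\eta\beta=\delta+4\varepsilon$.

We may assume that both measures in (\ref{1.3}) are admissible. Take, independently, $e$ vectors from $\phi'$, $n$ vectors from $\phi''$ and one vector from $\phi$. For $0\le l\le n$, let $q(e,n,l)$ be the probability that some linear form vanishes on the $e$ vectors and on the first $l$ of the $n$ vectors, and is positive on all others. The function $q$ is nonincreasing in each variable, and it vanishes for $e\ge d$. The event defining $q(e,n,0)$ is invariant under permutations of the $n$ vectors. Hence, projecting along the $e$ vectors and using (U), we get
\begin{equation}\label{3.1}
q(e,n,l)\le q(e,n,0)\,Q_{\mu_{d-e}}(n,l)\qquad\mbox{for }e<d,\ l<n.
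\end{equation}

Give the indices $1,\dots,N-1$ independent labels $0,1,2$ with probabilities $(1-\eta)/2$, $\eta$, $(1-\eta)/2$. Let $n_i$ be the number of indices with label $i$, and let $k_i$ be the number of these among the first $k$. We apply Lemma \ref{L1} to the inequalities coming from $\phi'$, leaving $X_N$ untouched. Label $1$ stands for a vector from $\phi''$. For indices larger than $k$, label $0$ stands for a dropped inequality and label $2$ for a new equation. This gives the exact formulas
\begin{equation}\label{3.2}
Q_\phi(N,0)=\bE q(n_2,n_1,0),\qquad Q_\phi(N,k)=\bE q(n_2+k_0,n_1,k_1).
\end{equation}

The second integrand is at most the first. Given $(n_0,n_1,n_2)$, the variables $k_i$ are hypergeometric with variance at most $N$. By Chebyshev's inequality we may therefore assume, with an error $o(Q_\phi(N,0))$, that $k_i=\tau n_i+o(N)$ for $i=0,1$, uniformly. Let $W(n_0,n_1,n_2)$ denote the multinomial probabilities, and put $j:=\lfloor\sqrt N\rfloor$. For large $d$, we split the second expectation in (\ref{3.2}) into three parts.

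\smallskip\noindent
{\em Part 1: $n_2<n_0-\varepsilon N$.} Here $n_0>\varepsilon N$ and hence $k_0\ge j$, so the integrand is at most $q(n_2+j,n_1,0)$. Moreover,
$$W(n_0,n_1,n_2)=W(n_0-j,n_1,n_2+j)\prod_{i=1}^j\frac{n_2+i}{n_0-i+1},$$
and each factor of the product is at most $1-\varepsilon/2$. The shift of the triple is injective. By the first formula in (\ref{3.2}), this part is at most $(1-\varepsilon/2)^jQ_\phi(N,0)$.

\smallskip\noindent
{\em Part 2: $(1-\eta)n_1>2\eta n_0+\varepsilon N$.} The integrand is at most $q(n_2,n_1-j,0)$, and
$$W(n_0,n_1,n_2)=W(n_0+j,n_1-j,n_2)\prod_{i=1}^j\frac{2\eta(n_0+i)}{(1-\eta)(n_1-i+1)}.$$
Again each factor is at most $1-\varepsilon/2$, and we get the same bound.

\smallskip\noindent
{\em Part 3: neither inequality holds.} Then $(1-\eta)n_1\le\eta(n_0+n_2)+2\varepsilon N$, so that $n_1\le(\eta+2\varepsilon)N$. Further,
$$n_2+\tau n_0=\alpha(n_0+n_2)+\frac{1-\tau}2(n_2-n_0)\ge\alpha(N-1-n_1)-\frac{\varepsilon N}2.$$
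For $m:=d-n_2-k_0$ it follows that
$$m-\beta n_1\le d-\big((1-\eta)\alpha+\eta\beta\big)N+\tfrac52\varepsilon N+o(N)\le-\varepsilon N.$$
If $m\le0$, the integrand vanishes. If $m>0$, then $m':=\lceil\beta n_1-\varepsilon N/2\rceil$ is at least $m$ and at least $\varepsilon N/2$. Since $Q_{\mu_m}$ is nondecreasing in $m$, inequality (\ref{3.1}) bounds the integrand by
$$q(n_2,n_1,0)\,Q_{\mu_{m'}}(n_1,k_1).$$
Every sequence of such parameters has a subsequence along which $n_1/m'\to x^*$ and $k_1/m'\to\tau x^*$ with $\beta x^*>1$. By (\ref{2.6}), the second factor therefore tends to $0$ uniformly. So this part, too, is $o(Q_\phi(N,0))$.
\end{proof}

\section{A construction}\label{sec4}

From now on, let $0<\eta\le1$. We consider the region between the two curves,
$$\Omega_\eta:=\left\{(x,y): 0\le y<x,\ \ M_\eta(x,y)<1<\frac{x+y}2\right\}.$$
Its points satisfy $y<1<x$. The points with $y=0$ are included because of the denominator in (\ref{2.1}).

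Let $I$ be a finite set, partitioned into $I_1$ and $I_2$, and let $c_i>0$ for $i\in I$. Let $R$ be the random subset of $I$ that contains each $i\in I_1$ with probability $1-e^{-c_ix}$ and each $i\in I_2$ with probability $1-e^{-c_iy}$, independently. Let $\cA$ be a nonempty family of subsets of $I$ which is closed under taking subsets. We call
$$F(x,y):=\bP(R\in\cA)$$
a {\em reliability function}. The name comes from reliability theory, where $R$ is the set of failed components of a system and $\cA$ lists the failures that the system survives.

We first encode the event $R\in\cA$ in a fixed dimension, without regard to general position. The groups in the following proof form a series--parallel network, a classical device for sharpening probabilities that goes back to Moore and Shannon \cite{MS56}. The parameters are those of the tribes function of Ben-Or and Linial \cite{BL89}.

\begin{lemma}\label{L2}
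Let $F$ be a reliability function, let $\Lambda$ be a finite set of pairs $(x,y)$ with $0\le y<1<x$, and let $s\in\N$ and $\kappa>0$. There are $s'\in\N$ and a finite, finitely supported measure $\psi\ne0$ on $\R^s\times\R^{s'}$ with the following property. For $(x,y)\in\Lambda$, take a Poisson process with intensity measure $x\psi+y\check\psi$. Let $K$ be the set of all $v\in\R^s$ for which there is a $z\in\R^{s'}$ with $\langle(v,z),\zeta\rangle\ge0$ for all points $\zeta$ of the process. Then
$$\bP(K=\R^s)\ge F(x,y)-\kappa,\qquad \bP(K=\{o\})\ge1-F(x,y)-\kappa.$$
If $I_1\in\cA$, then for every $v$ there is a $z$ such that $\langle(v,z),\cdot\rangle\ge0$ on the support of $\psi$.
\end{lemma}

\begin{proof}
We describe the atoms of $\psi$ as linear forms in the coordinates of $(v,z)$. An atom $\ell$ of mass $c$ imposes the inequality $\ell\ge0$ with probability $1-e^{-cx}$ and the inequality $\ell\le0$ with probability $1-e^{-cy}$. All these events are independent; if a form is used several times, we treat its copies separately.

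Besides $v_1,\dots,v_s$, we introduce a coordinate $u_A$ for each $A\in\cA$. The forms
$$u_A\quad(A\in\cA),\qquad \sum_{A\in\cA}u_A\pm v_j\quad(j=1,\dots,s)$$
are called basic. For $i\in I$, let $\ell_i:=\sum_{A\not\ni i}u_A$. We give mass $c_i$ to $-\ell_i$ if $i\in I_1$, and to $\ell_i$ if $i\in I_2$. The set of all $i$ for which $\ell_i\le0$ is imposed is then distributed as $R$, and we denote it by $R$.

Suppose for the moment that all basic forms are required to be nonnegative. Then $\ell_i\ge0$ holds automatically, and the inequalities $\ell_i\le0$, $i\in R$, say precisely that $u_A=0$ unless $R\subseteq A$. If $R\notin\cA$, then all $u_A$ vanish, and hence $v=o$. If $R\in\cA$, then every $v$ is possible: we take $u_R$ large and $u_A=0$ for $A\ne R$.

It remains to enforce $\ell\ge0$, and nothing more, for each basic form $\ell$. For this we use $2^t$ groups of $t$ atoms. Each group has its own new coordinates $z_1,\dots,z_{t-1}$ and consists of the forms
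$$z_1,\ \dots,\ z_{t-1},\ \ell-(z_1+\dots+z_{t-1}),$$
each with mass $\log2$. If all forms of some group are required to be nonnegative, then $\ell\ge0$ follows. Conversely, suppose that $\ell\ge0$ and that each group has a form which is not required to be nonpositive. We can choose the new coordinates so that this form equals $\ell$ and the others vanish. Then all inequalities of the groups hold.

The probability that one of these two conditions on the groups fails is at most
$$\exp\left(-2^t(1-2^{-x})^t\right)+2^t(1-2^{-y})^t.$$
Since $y<1<x$, this tends to $0$ as $t\to\infty$. We choose $t$ such that its sum over all basic forms is at most $\kappa$ for each $(x,y)\in\Lambda$.

For the last assertion, take $u_{I_1}$ large and all other coordinates of $z$ equal to $0$.
\end{proof}

Now we attach a chain of blocks to $\R^s$. Each block is even in its own coordinates and follows a moment curve in the coordinates of the preceding block. If $K=\{o\}$, then Wendel's theorem forces one block after the other to vanish. If $K=\R^s$, then all moment curves can be used. The idea of passing an effect from a small seed along coupled blocks is familiar from the seeded matrices of compressed sensing \cite{KMSSZ12}.

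\begin{proposition}\label{P1}
Let $F$ be a reliability function, let $\Lambda\subset\Omega_\eta$ be finite, and let $\kappa>0$. For every sufficiently large $d$ there is an absolutely continuous probability measure $\phi$ on $\R^d$ with asymmetry at most $\eta$ such that
$$|S_\phi(x,y)-F(x,y)|\le5\kappa\qquad\mbox{for all }(x,y)\in\Lambda.$$
If $\eta=1$ and $I_1\in\cA$, then $\phi$ can be chosen concentrated on an open halfspace.
\end{proposition}

\begin{proof}
If $\eta=1$, put $\eta':=1$. Otherwise choose $\eta'\in(0,\eta)$ so close to $\eta$ that $M_{\eta'}<1$ on $\Lambda$. Fix $\theta<1$ with $M_{\eta'}<\theta$ on $\Lambda$. Let $s$ be a large integer. The requirements on it, given below, depend only on $\Lambda,\eta',\theta,\kappa$. Take $s'$ and $\psi$ from Lemma \ref{L2}, and let $|\psi|$ be the total mass. Choose $p\in\N$ such that, for each $(x,y)\in\Lambda$, the process in that lemma has at most $p$ points with probability at least $1-\kappa$. These data remain fixed as $d\to\infty$.

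\smallskip\noindent
{\em The coordinates.} Put $b_j:=s+j$. Divide $\{1,\dots,d\}$ into consecutive intervals $B_0,\dots,B_L$ with $|B_j|=b_j$ for $j<L$ and $1\le|B_L|\le b_L$. Then $L=O(\sqrt d)$ and $b_1+\dots+b_L=d+O(\sqrt d)$. For $j=1,\dots,L$, choose
$$E_j\subseteq B_{j-1}\quad\mbox{with}\quad|E_j|=\lceil\theta b_j\rceil,$$
which is possible if $s$ is large. There are $(1-\theta)d+O(\sqrt d)$ indices outside $B_0\cup E_1\cup\dots\cup E_L$. Among them we choose disjoint sets $Z$ and $E_0$ with $|Z|=s'$ and $|E_0|=p$. We regard $\psi$ as a measure on the coordinate subspace $\R^{B_0}\times\R^Z$. For $j=0,\dots,L$, let $\gamma_j(t)\in\R^d$ have the entries $1,t,t^2,\dots$ in the positions $E_j$ and zeros elsewhere.

\smallskip\noindent
{\em The measure.} We choose a random type, which is $0$ with probability $|\psi|/d$ and is $j\in\{1,\dots,L\}$ with probability $\lambda b_j/d$. Here
$$\lambda:=\frac{d-|\psi|}{b_1+\dots+b_L}\to1\qquad\mbox{as }d\to\infty.$$
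Independently, let $\zeta$ have distribution $\psi/|\psi|$, let $T$ be uniform on $[0,1]$, and let $U_j$ and $U$ be uniform in the unit balls of $\R^{B_j}$ and $\R^d$. Let $\sigma=1$ if $T\le\eta'$, and let $\sigma$ be a fair random sign otherwise. We define $\phi$ as the distribution of
$$X:=\begin{cases}\sigma\gamma_j(T)+\varepsilon_1U_j+\varepsilon_3U&\mbox{if the type is }j\ge1,\\ \zeta+\varepsilon_2\gamma_0(T)+\varepsilon_3U&\mbox{if the type is }0.\end{cases}$$
The positive numbers $\varepsilon_1,\varepsilon_2,\varepsilon_3$ will be chosen in this order, after $d$. The measure $\phi$ is absolutely continuous. Given that the type is not $0$ and that $T>\eta'$, the distribution of $X$ is even. This event has probability $(1-\eta')(1-|\psi|/d)\ge1-\eta$ for large $d$. Hence $\phi$ has asymmetry at most $\eta$.

\smallskip\noindent
{\em Good blocks.} Fix $(x,y)\in\Lambda$. Let $\Pi$ consist of a Poisson number of copies of $X$, with mean $xd$, and an independent Poisson number of copies of $-X$, with mean $yd$. We use the same random ingredients for all values of the $\varepsilon_i$. For $j\ge1$, block $j$ is called good if the points $\pm X$ of $\Pi$ of type $j$ satisfy the following conditions.
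\begin{enumerate}
\item[(i)] The signs $\pm\sigma$, ordered by the values of $T$, have fewer than $|E_j|$ changes.
\item[(ii)] The vectors $\pm U_j$ positively span $\R^{B_j}$.
\end{enumerate}
On $[0,\eta']$ the two signs occur with rates $\lambda b_jx$ and $\lambda b_jy$, and on $(\eta',1]$ both have rate $\lambda b_j(x+y)/2$. By (\ref{2.5}), the number of changes is concentrated around $\lambda b_jM_{\eta'}(x,y)$, and we have $M_{\eta'}(x,y)<\theta$. The number of vectors in (ii) is Poisson with mean $\lambda b_j(x+y)$, where $x+y>2$. They have an even distribution in dimension at most $b_j$, so Wendel's theorem and the Chernoff bound apply.

Thus, once $\lambda$ is close enough to $1$, block $j$ is good with probability at least $1-Ce^{-cb_j}$, where $C,c>0$ depend only on $\Lambda,\eta',\theta$. We require of $s$ that $\sum_{b>s}Ce^{-cb}\le\kappa$. Then all blocks are good with probability at least $1-\kappa$.

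The vectors $\pm\zeta$ belonging to the points of type $0$ form a Poisson process with intensity measure $x\psi+y\check\psi$. Let $K\subseteq\R^{B_0}$ be the corresponding set from Lemma \ref{L2}.

\smallskip\noindent
{\em First case.} Suppose that $K=\R^{B_0}$, that all blocks are good, and that there are at most $p$ points of type $0$. This has probability at least $F(x,y)-3\kappa$. We define $w\in\R^d$, using that the sets $Z,E_0,\dots,E_L$ are pairwise disjoint.

For $j\ge1$, by (i), we can choose the coordinates in $E_j$ such that $\langle w,\pm\sigma\gamma_j(T)\rangle>0$ for all points of type $j$. By interpolation, we choose the coordinates in $E_0$ such that $\langle w,\pm\gamma_0(T)\rangle>0$ for all points of type $0$. The remaining coordinates outside $Z$ are set to $0$. Finally, since $K=\R^{B_0}$, we can choose the coordinates in $Z$ such that $\langle w,\pm\zeta\rangle\ge0$ for all points of type $0$.

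The vector $w$ does not depend on the $\varepsilon_i$. If $\varepsilon_3=0$ and $\varepsilon_1$ is small enough, then $\langle w,\cdot\rangle>0$ on $\Pi$ for {\em every} $\varepsilon_2>0$. Hence we can fix $\varepsilon_1>0$ such that, for $\varepsilon_3=0$ and every $\varepsilon_2>0$, the process $\Pi$ lies in an open halfspace with probability at least $F(x,y)-4\kappa$.

\smallskip\noindent
{\em Second case.} Suppose that $K=\{o\}$ and that all blocks are good. This has probability at least $1-F(x,y)-2\kappa$. Let $\varepsilon_2=\varepsilon_3=0$, and let $\langle w,\cdot\rangle\ge0$ on $\Pi$. The points of type $0$ force the coordinates of $w$ in $B_0$ to vanish. If those in $B_{j-1}$ vanish, then $\langle w,\gamma_j(T)\rangle=0$, and so $\langle w,\pm U_j\rangle\ge0$ for all points of type $j$. By (ii), the coordinates in $B_j$ vanish as well. By induction $w=o$, which means that ${\rm pos}\,\Pi=\R^d$.

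This property is preserved under small perturbations of the points. Hence we can fix $\varepsilon_2>0$ such that, for $\varepsilon_3=0$, we have ${\rm pos}\,\Pi=\R^d$ with probability at least $1-F(x,y)-3\kappa$.

\smallskip
Lying in an open halfspace is also preserved under small perturbations. So we can fix $\varepsilon_3>0$ such that each of the two probabilities decreases by at most $\kappa$. Since $\Lambda$ is finite, all three choices can be made for all its points at once. The two events exclude each other, and the asserted estimate follows.

Finally, let $\eta=1$ and $I_1\in\cA$. Then $\sigma=1$. By the last assertion of Lemma \ref{L2}, there is a $w^*$ with $\langle w^*,\gamma_j(t)\rangle=1$ for all $j$ and $t$, and with $\langle w^*,\cdot\rangle\ge0$ on the support of $\psi$. If $\varepsilon_1\|w^*\|<1/2$ and $\varepsilon_3\|w^*\|<\min\{1/2,\varepsilon_2\}$, then $\langle w^*,X\rangle>0$.
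\end{proof}

\section{The possible limits}\label{sec5}

We say that $(\phi_d)$ has the {\em limit function} $F$ on $\Omega_\eta$ if
$$Q_{\phi_d}(N,k)\to F(x,y)\qquad\mbox{whenever }(N/d,k/d)\to(x,y)\in\Omega_\eta,$$
where $k=0$ is allowed. Since all such sequences are admitted, a diagonal argument shows that $F$ is then continuous, and that $Q_{\phi_d}(N,k)-F(N/d,k/d)\to0$ uniformly for $(N/d,k/d)$ in any compact subset of $\Omega_\eta$.

\begin{theorem}\label{T2}
Let $0<\eta\le1$. A function $F$ on $\Omega_\eta$ is the limit function of a sequence of admissible measures with asymmetry at most $\eta$ if and only if it is continuous and is a pointwise limit of reliability functions.
\end{theorem}

\begin{proof}
Suppose that $F$ is continuous and is a limit of reliability functions. By Proposition \ref{P1} and a diagonal argument, there are measures $\phi_d$ of the required kind with $S_{\phi_d}\to F$ at all rational points of $\Omega_\eta$. In (\ref{2.4}) we can take rational points of $\Omega_\eta$ arbitrarily close to $(x,y)$. By continuity, $F$ is the limit function.

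Conversely, let $F$ be the limit function of $(\phi_d)$. Then $F$ is continuous, and $S_{\phi_d}\to F$ pointwise by (\ref{2.3}). It suffices to show that each $S_\phi$ is a limit of reliability functions, uniformly on bounded sets.

We may assume that $\phi$ is concentrated on the unit sphere. Partition the sphere into finitely many Borel cells of small diameter. Let $I_1$ and $I_2$ be two copies of the set of cells of positive measure, and give a cell $B$ the weight $d\phi(B)$. A subset of $I$ belongs to $\cA$ if its cells from $I_1$ and the reflections of its cells from $I_2$ lie in a common open halfspace. A finite subset of an open halfspace has a neighborhood in that halfspace. Hence the resulting reliability functions tend to $S_\phi$ as the diameters tend to $0$. The functions are monotone in each variable and the limit is continuous, on the whole quadrant $x,y\ge0$. So the convergence is uniform on bounded sets.
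\end{proof}

For example, $F(x,y)=e^{-x-y}$ is a reliability function. Thus for every $\eta>0$ there are sequences for which the limit in (\ref{1.2}) exists throughout the region between the two curves and is neither $0$ nor $1$ there.

\section{The possible thresholds}\label{sec6}

\begin{theorem}\label{T3}
Let $0<\eta\le1$. A function $r:(0,1)\to[0,1]$ is the Donoho--Tanner threshold of a sequence of admissible measures with asymmetry at most $\eta$ if and only if it is continuous, nondecreasing, and satisfies $\rho_W\le r\le\rho_\eta$. For $\eta=1$, each measure can be chosen concentrated on an open halfspace.
\end{theorem}

\begin{theorem}\label{T4}
Let $0<\eta\le1$. A function $r:(0,1)\to[0,1]$ is the Cover--Efron threshold of a sequence of admissible measures with asymmetry at most $\eta$ if and only if it is continuous, nondecreasing on $[1/2,1)$, and satisfies $\rho_W\le r\le\rho_\eta$.
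\end{theorem}

\begin{proof}[Proof of Theorems \ref{T3} and \ref{T4}]
{\em Necessity.} The bounds follow from Theorem \ref{T1}. Suppose that $r$ is discontinuous at $\delta$. Then there are numbers $\delta_j\to\delta$ and a number $\rho$ that strictly separates $r(\delta)$ from all $r(\delta_j)$. Taking $k=\lfloor\rho d\rfloor$ and $N=\lfloor d/\delta_j\rfloor$, where $j=j(d)\to\infty$ sufficiently slowly, we get a sequence with (\ref{1.1}) and the wrong limit. So $r$ is continuous.

A Donoho--Tanner threshold is nondecreasing, since $Q_\phi(N,k)$ is nonincreasing in $N$. For $\delta>1/2$ we have $Q_\phi(N,0)\to1$ by (\ref{2.2}). A Cover--Efron threshold is therefore nondecreasing on $(1/2,1)$, and by continuity on $[1/2,1)$.

\smallskip\noindent
{\em Sufficiency.} Put $g(x):=r(1/x)$ for $x>1$. This continuous function is nonincreasing in the case of Theorem \ref{T3}, and nonincreasing on $(1,2]$ in the case of Theorem \ref{T4}. For an integer $m\ge3$, let $h:=1/m$ and $x_j:=1+jh$ for $j=1,\dots,m^2$. We put
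$$J:=\emptyset\ \mbox{ for Theorem \ref{T3}},\qquad J:=\{j: x_j>2+2h\}\ \mbox{ for Theorem \ref{T4}}.$$

We define a reliability function $F_m$. Let $I_1'$ and $I_2$ each have $n$ elements of weight $1$. Let $I_1$ consist of $I_1'$ and of further elements $e_j$, $j\in J$, of weight $m$. For $R\subseteq I$, put
$$\hat x:=-\log\left(1-\frac{|R\cap I_1'|}n\right),\qquad \hat y:=-\log\left(1-\frac{|R\cap I_2|}n\right),$$
with values in $[0,\infty]$. We let $R\in\cA$ if there is an index $j$ such that
\begin{equation}\label{6.1}
\hat x\le x_j,\qquad \hat y\le g(x_j),\qquad e_l\notin R\ \mbox{ for all }l\in J\mbox{ with }l\le j.
\end{equation}
This family contains the empty set and is closed under taking subsets. For the random set $R$, let $G$ be the event that $|\hat x-x|<h$ and $|\hat y-y|<h$. By Chebyshev's inequality we can choose $n\ge m$ so large that $\bP(G^c)\le he^{-m^4}$ for all $1\le x\le m$ and $0\le y\le1$.

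Let $\Gamma$ be a compact subset of the open set
$$\Omega':=\{(x,y)\in\Omega_\eta: y>0,\ y\ne g(x)\}.$$
Let $(x,y)\in\Gamma$, and let $m$ be sufficiently large, depending only on $\Gamma$, $g$ and $\eta$. Denote by $i$ the least index with $x_i\ge x+h$, so that $x_i<x+2h$. Let $p(x)$ be the probability of the third condition in (\ref{6.1}) for $j=i$. Then $p(x)\ge e^{-m^4}$, and hence $\bP(G^c)\le hp(x)$. Note that $F_m(x,0)=\bP(R\cap I_1\in\cA)$. Using the index $i$, we get
\begin{equation}\label{6.2}
F_m(x,0)\ge(1-h)p(x).
\end{equation}
This estimate holds for all $1<x\le m$.

Let $y<g(x)$. Suppose that $G$ occurs and that $R\cap I_1$ satisfies (\ref{6.1}) with some index $j$. Then it does so with $j':=\min\{i,j\}$, and $|x_{j'}-x|<2h$. By continuity $g(x_{j'})>y+h$, so $R$ satisfies (\ref{6.1}) with the index $j'$. Therefore
\begin{equation}\label{6.3}
F_m(x,0)-hp(x)\le F_m(x,y)\le F_m(x,0).
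\end{equation}

Let $y>g(x)$. Suppose that $G$ occurs and that $R$ satisfies (\ref{6.1}) with some index $j$. Then $x_j>x-h$ and $g(x_j)>y-h$, so $g(x_j)-g(x)$ is bounded below by a positive constant depending only on $\Gamma$ and $g$. By continuity $x_j>x+2h$, and hence $j>i$. In the case of Theorem \ref{T3}, this contradicts the monotonicity of $g$. In the case of Theorem \ref{T4}, the monotonicity on $(1,2]$ and the continuity at $2$ show that $x_j>2+2h$, that is, $j\in J$. So $R$ contains no $e_l$ with $l\le i$, and it also does not contain the first $e_l$ with $l>i$. This has probability $p(x)e^{-mx}$. In both cases,
\begin{equation}\label{6.4}
F_m(x,y)\le(h+e^{-m})p(x).
\end{equation}

Let $\chi(x,y)$ be $1$ for $y<g(x)$ and $0$ for $y>g(x)$. By (\ref{6.2})--(\ref{6.4}),
\begin{equation}\label{6.5}
\frac{F_m(x,y)}{F_m(x,0)}\to\chi(x,y)\qquad\mbox{as }m\to\infty,\mbox{ uniformly on }\Gamma.
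\end{equation}
By Theorem \ref{T2}, each $F_m$ is the limit function of a sequence $(\phi_d^{(m)})$ with asymmetry at most $\eta$. Write $Q$ for $Q_{\phi_d^{(m)}}$. We claim that the relevant quotient in (\ref{2.1}) differs from $\chi(N/d,k/d)$ by an amount that tends to $0$, uniformly for $(N/d,k/d)\in\Gamma$, if first $d\to\infty$ and then $m\to\infty$.

For Theorem \ref{T3} we have $p=1$, so $F_m\to\chi$ uniformly on $\Gamma$, and the claim follows. Here we may add all subsets of $I_1$ to $\cA$, since this changes $F_m(x,y)$ by at most $e^{-ny}$. For $\eta=1$, Proposition \ref{P1} then provides measures $\phi_d^{(m)}$ concentrated on open halfspaces.

For Theorem \ref{T4} we must also consider the denominator. The points $(x,0)$ with $(x,y)\in\Gamma$ and $x\ge2+h$ form a compact subset of $\Omega_\eta$, on which $F_m$ is positive. For these $x$, the claim follows from (\ref{6.5}). For $x\le2+h$ we have $p(x)=1$, and $(2+h,0)\in\Omega_\eta$ for large $m$. By (\ref{6.2}) and monotonicity in $N$, both $F_m(x,0)$ and $Q(N,0)$ then lie between $1-h-o(1)$ and $1$. Again the claim follows from (\ref{6.5}).

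We exhaust $\Omega'$ by compact sets and put $\phi_d:=\phi_d^{(m(d))}$, where $m(d)\to\infty$ sufficiently slowly. Then the quotient has the required limit whenever $(1/\delta,\rho)\in\Omega'$, that is, whenever $\rho_W(\delta)<\rho<\rho_\eta(\delta)$ and $\rho\ne r(\delta)$. For $\rho<\rho_W(\delta)$ and for $\rho>\rho_\eta(\delta)$ we use Theorem \ref{T1}. If $\rho=\rho_W(\delta)<r(\delta)$ or $\rho=\rho_\eta(\delta)>r(\delta)$, we compare with a value strictly between $\rho$ and $r(\delta)$, using that both quotients are nonincreasing in $k$.
\end{proof}

We note two consequences. If $\phi_d$ is concentrated on an open halfspace, then $D_N$ is the cone over the convex hull $P_N$ of $N$ independent, identically distributed points in general position in $\R^{d-1}$, and $f_k(D_N)=f_{k-1}(P_N)$. Every random polytope of this kind arises in this way. By Theorem \ref{T3}, the thresholds for $\bE f_{k-1}(P_N)/\binom Nk$ are exactly the continuous nondecreasing functions $r$ with
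$$\max\left\{0,2-\frac1\delta\right\}\le r(\delta)\le\frac1{2-\delta}.$$

Second, let $\eta>0$. On the interval $((1-\eta)/2,1/2)$ we have $\rho_W=0<\rho_\eta$. In Theorem \ref{T4} we can therefore choose a function $r$ that crosses a small level $\rho>0$ as often as we wish. For $k=\lfloor\rho d\rfloor$ and large $d$, the quotient $\bE f_k(C_N)/\binom Nk$ then alternates that often between values close to $0$ and values close to $1$ as $N$ increases. Thus the evenness in \cite[Theorem 1]{HS21} cannot be replaced by any positive bound on the asymmetry that is independent of the dimension.

\end{document}
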